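# Ranking Hypotheses Without Knowing the Search Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

One of $n$ hypotheses is true, one of $m$ observations is made according to known conditional probabilities, and the hypotheses are then probed in some order. Finding the true one at rank $r$ costs $c_r$, where $0\le c_1\le\ldots\le c_n$. Damaschke showed how to compute, for known costs, a randomized ranking that minimizes the expected cost of the worst-case target. We ask what is lost if one randomized ranking must serve all cost sequences. With a prior on the hypotheses nothing is lost. Without a prior, the worst-case loss factor is $\Theta(\min\{m,\sqrt n\})$, both for arbitrary and for convex costs. It never exceeds $\sqrt{n-1}$, and for infinitely many $n$ this is tight up to an additive $3/2$, provided that $m\ge 2\sqrt n+3$. The factor drops to $\Theta(\sqrt{\log\min\{m,n\}})$ for concave costs, and also for arbitrary costs if the uninformed Searcher may probe faster by any fixed factor above 1. For 0/1 costs, that is, for selecting an unknown number of hypotheses, its supremum over all $m,n$ is exactly $e$. For each of the four cost families, a strategy with the smallest loss factor on a given table of probabilities is computable in polynomial time.

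**Keywords:** probabilistic inference, ranking, mixed strategy, competitive ratio, minimax theorem, linear programming

## 1 Problem Statement

We work in the model of Damaschke [9]. There are hypotheses $j=1,\ldots,n$ and observations $k=1,\ldots,m$, with $m,n\ge2$. If $j$ is the true hypothesis, called the *target*, then $k$ is observed with a known probability $p_{kj}$, where $\sum_k p_{kj}=1$. We call $P=(p_{kj})$ the *table*. The *support* of $k$ is the set of all $j$ with $p_{kj}>0$.

A *strategy* $\sigma$ of the Searcher assigns to each observation a probability distribution on the rankings of the hypotheses. As in [9], we describe it by the rank variables $z^k_{rj}$, the probability that $j$ gets rank $r$ after observation $k$. For each $k$ they form a doubly stochastic matrix, and every such matrix comes from a distribution on at most $n^2$ rankings [7]. For a *cost sequence* $0\le c_1\le\ldots\le c_n$ we define

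$$\mathrm{cost}_j(\sigma,c)=\sum_k p_{kj}\sum_r c_r z^k_{rj},\qquad \mathrm{opt}(c)=\min_\sigma\max_j \mathrm{cost}_j(\sigma,c).$$

The algorithm in [9] computes a strategy attaining $\mathrm{opt}(c)$, and it takes $c$ as input. But a ranked list is often produced by one party and used by others, whose patience and deadlines are unknown. Does the Searcher really have to know $c$?

For a Bayesian Searcher the question does not arise, since sorting by posterior probability is optimal for all cost sequences at once. Without a prior, however, the least favourable distribution of targets depends on $c$, and different cost sequences can call for incompatible rankings. This leads to the following problem.

**Cost-Oblivious Ranking**
Given a table $P$ and a family $\mathcal C$ of cost sequences, find one strategy $\sigma$ and the smallest $\beta$ such that

$$\forall c\in\mathcal C\ \ \forall j:\quad \mathrm{cost}_j(\sigma,c)\le\beta\cdot\mathrm{opt}(c). \tag{1}$$

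A strategy satisfying (1) is *$\beta$-competitive* for $\mathcal C$. The smallest possible $\beta$ is the *price* of $\mathcal C$ on $P$, and $\rho_{\mathcal C}(m,n)$ is its supremum over all $m\times n$ tables. Since observations of probability zero may be added, $\rho_{\mathcal C}$ is monotone in $m$.

We study four families, which correspond to the kinds of costs discussed in [9].

- *All* consists of all cost sequences.
- *Convex* and *Concave* consist of those whose increments $c_{r+1}-c_r$ are nondecreasing and nonincreasing, respectively.
- *Select* consists of the sequences $c_1=\ldots=c_g=0$, $c_{g+1}=\ldots=c_n=1$, for $1\le g<n$. Here the cost is the probability that the first $g$ hypotheses miss the target.

We also consider a Searcher of *speed* $\alpha>1$. This Searcher pays only $c_{\lceil r/\alpha\rceil}$ for a target at rank $r$, but is still compared to $\mathrm{opt}(c)$.

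Our main contribution is the worst-case price in all these cases.

| Costs | Worst-case price | Theorem |
|---|---|---|
| All, Convex | $\Theta(\min\{m,\sqrt n\})$ | 7 |
| Concave | $\Theta(\sqrt{\log\min\{m,n\}})$ | 10 |
| All, at a fixed speed $\alpha>1$ | $\Theta(\sqrt{\log\min\{m,n\}})$, with constants depending on $\alpha$ | 10 |
| Select | at most $e$, with supremum $e$ over all $m,n$ | 11 |

Section 2 gives examples and reviews related work. Section 3 treats arbitrary costs, except for the construction of hard tables, which follows in Section 4. Section 5 deals with concave costs and faster Searchers, and Section 6 with selection. In Section 7 we compute the best oblivious strategy by linear programming. Section 8 lists open questions.

## 2 Illustrations and Discussion

Three hypotheses suffice to create a conflict. Consider the table

$$p_{11}=\tfrac12,\ p_{12}=\tfrac14,\ p_{13}=\tfrac14,\qquad p_{21}=\tfrac12,\ p_{22}=\tfrac34,\ p_{23}=0,\qquad p_{31}=p_{32}=0,\ p_{33}=\tfrac34.$$

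First let $c=(0,1,1)$. Let $u$ and $v$ be the probabilities of ranking hypothesis 1 first after observations 1 and 2. Then $\mathrm{cost}_1=1-u/2-v/2$ and $\mathrm{cost}_2\ge u/4+3v/4$. The average of these costs with weights $3/5$ and $2/5$ is at least $3/5-u/5$. The value $2/5$ is attainable with $u=1$ and $v=1/5$. Hence every optimal strategy *always* ranks hypothesis 1 first after observation 1.

Now let $c=(0,0,1)$. Only observation 1 matters, and the optimum $1/10$ requires giving the last rank to the three hypotheses with probabilities $1/5,2/5,2/5$. So hypothesis 1 must sometimes be *last* after the same observation.

The obvious oblivious strategy sorts the hypotheses by likelihood. It serves as our baseline.

**Proposition 1** *Ranking by decreasing $p_{kj}$ is $n$-competitive for All. No smaller ratio holds for this strategy on all tables, even for Select and $m=2$.*

*Proof.* The likelihood ranking minimizes $\sum_j\mathrm{cost}_j(\sigma,c)$, so this sum is at most $n\cdot\mathrm{opt}(c)$. Conversely, let the columns of $P$ be $(1-\delta,\delta)$ for $j<n$ and $(1-2\delta,2\delta)$ for $j=n$, and let $c=(0,\ldots,0,1)$. Then target $n$ costs $1-2\delta$, whereas a uniformly random ranking costs $1/n$ for every target. $\diamond$

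One might hope to combine good strategies for the single values of $g$, since every cost sequence is a constant plus a nonnegative combination of selection costs. There are two obstacles. The sets selected for different $g$ must be nested, as they are prefixes of one ranking. Moreover, the optimum of a combination can be far below the combination of the optima, because different targets are critical for different $g$. Our results separate these effects: nesting alone costs a factor $e$, while the second effect makes the price unbounded.

We close this section with related literature. Both [9] and its companion [5] optimize one fixed objective. In information theory, ranking after an observation is known as guessing with side information [2]. Guessing under an uncertain source or channel is studied in [13, 14, 16], where the benchmark is the order matched to the true distribution and the criterion is a moment or a logarithmic regret of the rank. Max-min fair randomized rankings [10] are computed for a given value function on the ranks. To our knowledge, the price of unknown costs in the minimax model has not been considered, and we know no earlier general bound beyond the simple factor $n$ of Proposition 1.

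Several of our tools have a history.

- Square-root ratios are familiar from oblivious routing in directed graphs [3] and from affine policies in robust optimization [6], and this analogy guided Theorem 4. Those results do not cover the nesting constraint.
- The backward rule in Theorem 4 is Lawler's least-cost-last rule from scheduling [11].
- The randomly shifted geometric grid behind our factors $e$ is standard in online bidding and incremental optimization [8, 12].
- The lower bound in Section 6 uses a linear hierarchy of servers, as in the online problem of [4], although our Searcher knows the whole instance in advance.
- The linear program in Section 7 follows the approach to optimal oblivious routing in [1, 3].

## 3 Strategies for Arbitrary Costs

We use the minimax theorem in the following form [15]. If $X$ is compact and convex, $Y$ is convex, and $F(x,y)$ is continuous, convex in $x$ and concave in $y$, then $\min_x\sup_yF=\sup_y\min_xF$.

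For a vector $\mu\ge0$ with $n$ entries we define

$$b_r(\mu)=\sum_k\big(\text{the $r$th largest of }\mu_1p_{k1},\ldots,\mu_np_{kn}\big),\qquad B(\mu,c)=\sum_r c_r\,b_r(\mu).$$

If $\mu$ is a *prior*, that is, if its entries sum to 1, then $b_r(\mu)$ is the probability that the posterior ranking puts the target at rank $r$. Each $b_r$ is monotone in $\mu$ and positively homogeneous.

**Lemma 2** *We have $B(\mu,c)=\min_\sigma\sum_j\mu_j\,\mathrm{cost}_j(\sigma,c)$, and $\mathrm{opt}(c)$ is the maximum of $B(\mu,c)$ over all priors $\mu$.*

*Proof.* Since $c$ is monotone, for every $k$ it is best to sort by decreasing $\mu_jp_{kj}$. This gives the first claim, and the minimax theorem gives the second. $\diamond$

Thus $B$ is concave in $\mu$, and $\mathrm{opt}$ is convex, monotone and positively homogeneous. Adding a constant to all $c_r$ adds the same constant to $\mathrm{opt}(c)$.

The next lemma turns our problem into a Bayesian one in which every hypothesis has its own cost sequence.

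**Lemma 3** *Let $\mathcal C$ be a convex cone of cost sequences. Suppose that for every prior $\lambda$ and all $c^1,\ldots,c^n\in\mathcal C$ with $\mathrm{opt}(c^j)\le1$ there is a strategy $\sigma$ with*

$$\sum_j\lambda_j\,\mathrm{cost}_j(\sigma,c^j)\le\beta. \tag{2}$$

*Then some strategy is $\beta$-competitive for $\mathcal C$.*

*Proof.* The set $K=\{c\in\mathcal C:\mathrm{opt}(c)\le1\}$ is convex. Hence so is the set of all tuples $(\lambda_1c^1,\ldots,\lambda_nc^n)$ with a prior $\lambda$ and $c^j\in K$. The left side of (2) is bilinear in this tuple and in the rank variables, and the latter range over a polytope. By the minimax theorem, one strategy satisfies (2) for all tuples. In particular, $\mathrm{cost}_j(\sigma,c)\le\beta$ for all $j$ and all $c\in K$. Scaling yields (1). This includes the case $\mathrm{opt}(c)=0$, where all positive multiples of $c$ lie in $K$. $\diamond$

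We state the central bound for step sequences, because Section 5 needs this generality.

**Theorem 4** *Divide the ranks into $L\ge2$ intervals, called blocks. For every table, some strategy is $\sqrt{L-1}$-competitive for all cost sequences that are constant on each block. In particular, the price of All is at most $\sqrt{n-1}$.*

*Proof.* Subtracting $c_1$ from all costs lowers $\mathrm{cost}_j$ and $\mathrm{opt}$ by the same amount. Hence it suffices to consider sequences that vanish on the first block. They form a convex cone. Take $\lambda$ and $c^1,\ldots,c^n$ as in Lemma 3, and let $\gamma^j_\ell$ be the value of $c^j$ on block $\ell$. Put

$$\mu^\ell_j=\lambda_j\gamma^j_\ell,\qquad \bar\gamma_\ell=\sum_j\mu^\ell_j,\qquad B_\ell(\mu)=\sum_{r\text{ in block }\ell}b_r(\mu).$$

Given observation $k$, we fill the ranks backwards. Rank $r=n,n-1,\ldots,1$ goes to the remaining hypothesis with the smallest value $\lambda_jp_{kj}c^j_r$. At that moment $r$ hypotheses remain, and the smallest of any $r$ among $n$ numbers is at most the $r$th largest of all. Therefore the left side of (2) is at most $\sum_{\ell\ge2}B_\ell(\mu^\ell)$.

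We claim that

$$B_\ell(\mu^\ell)^2\le\bar\gamma_\ell\,B_\ell(\lambda). \tag{3}$$

We may assume $B_\ell(\mu^\ell)>0$. Then $\nu=\mu^\ell/\bar\gamma_\ell$ is a prior, and $t=B_\ell(\nu)$ is positive. By Lemma 2, every $j$ satisfies $\gamma^j_\ell\,t\le B(\nu,c^j)\le1$. Hence $\mu^\ell\le\lambda/t$ entrywise, and monotonicity gives $B_\ell(\mu^\ell)\le B_\ell(\lambda)/t$. Homogeneity gives $B_\ell(\mu^\ell)=\bar\gamma_\ell\,t$. The product of these two relations is (3).

Finally, Lemma 2 yields

$$\sum_\ell\bar\gamma_\ell B_\ell(\lambda)=\sum_j\lambda_jB(\lambda,c^j)\le1.$$

By (3) and the Cauchy–Schwarz inequality, $\sum_{\ell\ge2}B_\ell(\mu^\ell)\le\sqrt{L-1}$. Now Lemma 3 applies. $\diamond$

For few observations a different strategy is better. It uses the *random grid* $\tau_i=e^{U-i}$, $i\in\mathbb Z$, where $U$ is uniform in $[0,1)$. For every $a>0$ we have

$$E\Big[\sum_{i:\ \tau_i\le a}\tau_i\Big]=\int_{-\infty}^{\ln a}e^s\,ds=a. \tag{4}$$

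**Theorem 5** *On every table with $m$ observations, the price of All is at most $em$.*

*Proof.* Take $\lambda$ and $c^1,\ldots,c^n$ as in Lemma 3. We show that each observation $k$ can be handled so that it contributes at most $e$ to the left side of (2).

Let $\mathrm{opt}(c)\le1$, and let $A$ be a subset of the support of $k$. Under an optimal strategy for $c$, the expected cost of $j\in A$ given $k$ is at most $1/p_{kj}$. Since the members of $A$ occupy distinct ranks,

$$c_1+\ldots+c_{|A|}\le\sum_{j\in A}1/p_{kj}. \tag{5}$$

The left side is the one from the cost constraints in [9].

Put $a_j=\lambda_jp_{kj}$, and draw the random grid. Let $A_i=\{j:a_j\ge\tau_i\}$ and $G_i=A_i\setminus A_{i-1}$. We rank the groups $G_i$ by increasing $i$, each in uniformly random order. Hypotheses with $a_j=0$ come last and contribute nothing.

A member $j$ of $G_i$ has $a_j<e\tau_i$, and its rank is uniform on $|G_i|$ of the first $|A_i|$ positions. By (5), its expected cost with respect to $c^j$ is at most $|G_i|^{-1}\sum_{j'\in A_i}1/p_{kj'}$. Hence, for fixed $U$, the contribution of $k$ is at most

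$$\sum_i e\tau_i\sum_{j\in A_i}\frac1{p_{kj}}=e\sum_{j:\ a_j>0}\frac1{p_{kj}}\sum_{i:\ \tau_i\le a_j}\tau_i.$$

By (4), the expectation of this is at most $e\sum_j\lambda_j=e$. $\diamond$

A single construction matches both upper bounds.

**Lemma 6** *Let $q$ be a prime, $h\ge q-1$, $n=q^2+h$, and $m\ge q+\lceil n/h\rceil$. Then $\rho_{\rm Convex}(m,n)\ge q-1$.*

We postpone the proof to Section 4 and draw the conclusion first.

**Theorem 7** *Let $M=\min\{m,\sqrt n\}$. As $M\to\infty$,*

$$(1-o(1))M\le\rho_{\rm Convex}(m,n)\le\rho_{\rm All}(m,n)\le\min\{em,\sqrt{n-1}\}.$$

*The upper bound holds for all $m,n$. If $n=q^2+q-1$ for a prime $q$, and $m\ge2q+3$, then $\rho_{\rm Convex}(m,n)>\sqrt n-3/2$.*

*Proof.* The upper bound combines Theorems 4 and 5.

For the lower bound, let $q$ be the largest prime not exceeding $M-M^{2/3}$. The prime number theorem gives $q/M\to1$. With $h=n-q^2$ we have $h\ge n(1-q^2/M^2)\ge nM^{-1/3}$. For large $M$ this implies $h\ge q$ and $q+\lceil n/h\rceil\le M\le m$, so Lemma 6 applies.

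For the last statement take $h=q-1$. Then $\lceil n/h\rceil=q+3$ and $\sqrt n<q+1/2$. $\diamond$

## 4 Construction of the Hard Tables

We now prove Lemma 6, starting with the plan. The main hypotheses are the nonvertical lines of an affine plane. Each point is a contest among the $q$ lines through it, and one of them must lose by receiving an expensive rank. The $q^2$ contests take place at different ranks and on very different probability scales, so a cost sequence can charge for any chosen set of them.

The sequence belonging to a line $S$ charges for the points of $S$. A Searcher who knows $S$ spreads these $q$ losses over about $q^2$ lines. An oblivious Searcher must guard against all sequences at once, and cannot avoid that an average line loses one of its own contests.

**The table.** The hypotheses are the $q^2$ lines $y=ax+b$ over $\mathbb Z_q=\{0,\ldots,q-1\}$, together with $h$ *fillers*. For each point $(x,y)$ define the integer

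$$t(x,y)=h+1+x+yq.$$

These are the numbers $h+1,\ldots,n$, each taken once. Let $0<\epsilon\le1/q$. There is a *main* observation for each $x\in\mathbb Z_q$, with the following probabilities.

- If line $S$ passes through $(x,y)$, then $p_{xS}=\epsilon^{t(x,y)}$.
- The first $h+1+x-q$ fillers have probability $\epsilon$. This number of fillers lies between $0$ and $h$. The other fillers have probability 0.

Next we divide all hypotheses into $\lceil n/h\rceil$ sets of size at most $h$. Each set gets a *spare* observation, which receives the remaining probability of its members.

Note that the fillers in the support of $x$, together with the lines through $(x,0),\ldots,(x,y)$, are exactly $t(x,y)$ hypotheses.

**The costs.** Writing $u_+=\max\{u,0\}$, we define

$$c^0_r=(r-h)_+,\qquad c^S_r=\sum_{(x,y)\in S}\epsilon^{-t(x,y)}\,(r-t(x,y)+1)_+\quad\text{for each line }S.$$

All these sequences are convex and vanish for $r\le h$.

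**The informed Searcher.** Fix a line $S$. After a spare observation we rank its support first, at no cost. After observation $x$ we begin with the fillers in the support, again at no cost. Then we list the lines through $(x,0)$, the lines through $(x,1)$, and so on. The lines through $(x,y)$ occupy $q$ ranks ending with $t(x,y)$. We give this last rank to a uniformly random one of them other than $S$.

Consider a line $T$ through $(x,y)$, at rank $r\le t=t(x,y)$. In the product $p_{xT}c^S_r$, each of the at most $q$ terms with $t(x',y')<t$ is at most $n\epsilon$. Terms with $t(x',y')>t$ vanish. The only other possible term equals 1, and it occurs only if $(x,y)\in S$ and $r=t$.

This never happens for $T=S$. A line $T\ne S$ shares at most one point with $S$, and it is last there with probability $1/(q-1)$. Summing over $x$, we get

$$\mathrm{opt}(c^S)\le\frac1{q-1}+q^2n\epsilon. \tag{6}$$

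Since all $t(x,y)\ge2$, the same strategy shows that $\mathrm{opt}(c^0)\le qn\epsilon^2$.

**The oblivious Searcher.** Let $\sigma$ be $\beta$-competitive for Convex, and fix $x$. By competitiveness for $c^0$, a filler in the support of $x$ gets a rank above $h$ with conditional probability at most $\beta qn\epsilon$. Hence, with probability at least $1-\beta hqn\epsilon$, the ranking $\pi$ chosen after $x$ puts all these fillers at ranks at most $h$.

Consider such a ranking and any $y$. One of the $t(x,y)$ hypotheses counted above has rank at least $t(x,y)>h$. It must be a line $S$ through some point $(x,y')$ with $y'\le y$. We charge $y$ to this line.

A line $S$ through $(x,y')$ is charged only for values $y$ with $t(x,y')\le t(x,y)\le\pi(S)$, where $\pi(S)$ denotes its rank. The number of these values is at most

$$(\pi(S)-t(x,y')+1)_+\le p_{xS}\,c^S_{\pi(S)}.$$

All $q$ values of $y$ are charged, so $\sum_Sp_{xS}\,c^S_{\pi(S)}\ge q$. Taking expectations and summing over $x$ gives

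$$\sum_S\mathrm{cost}_S(\sigma,c^S)\ge q^2(1-\beta hqn\epsilon).$$

There are $q^2$ lines, so (6) implies

$$1-\beta hqn\epsilon\le\beta\Big(\frac1{q-1}+q^2n\epsilon\Big).$$

Letting $\epsilon\to0$ proves Lemma 6. $\diamond$

## 5 Concave Costs and Faster Searchers

The tables of Section 4 exploit the difference between consecutive ranks. If ranks matter only up to a constant factor, the price is governed by the amount of information in the observation. Let $I$ be the mutual information, in bits, between a uniformly random target and the observation. Clearly $I\le\log_2\min\{m,n\}$.

**Theorem 8** *On every table, the price of Concave is at most $4\sqrt{\lceil2I+2\rceil}$. For every $\alpha>1$, some strategy run at speed $\alpha$ is $3\sqrt{\lceil(2I+2)/\log_2\alpha\rceil}$-competitive for All.*

*Proof.* Let $g_1=\lceil n/2^{2I+2}\rceil$, which is smaller than $n$. We first show that every cost sequence satisfies

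$$c_{g_1}\le2\,\mathrm{opt}(c). \tag{7}$$

Take a uniformly random target, and let $s$ be the probability that the likelihood ranking gives it a rank at most $g=g_1-1$. If $g=0$, then $s=0$. Otherwise we use Fano's argument. The conditional entropy of the target given the observation equals $\log_2n-I$, and it is at most $1+s\log_2g+(1-s)\log_2n$. Thus $s\log_2(n/g)\le I+1$, which gives $s\le1/2$. So the Bayes cost under the uniform prior is at least $c_{g_1}/2$, and (7) follows from Lemma 2.

In both parts of the proof, block 1 consists of the ranks $1,\ldots,g_1$, and block $\ell\ge2$ consists of the ranks $g_{\ell-1}+1,\ldots,g_\ell$. We use the strategy from Theorem 4 for these blocks.

For concave costs let $g_\ell=\min\{n,2g_{\ell-1}\}$. Then $L-1\le\lceil2I+2\rceil$. Define $c'$ to be $c_{g_\ell}$ on block $\ell$. For $r$ in a block $\ell\ge2$, concavity and $c_1\ge0$ yield

$$c_{g_\ell}\le\frac{g_\ell-1}{r-1}\,c_r\le2c_r.$$

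Hence $c_r\le c'_r\le2c_r+c_{g_1}$ for all $r$, and (7) gives $\mathrm{opt}(c')\le4\,\mathrm{opt}(c)$. Apply Theorem 4 to $c'$.

For speed $\alpha$ let $g_\ell=\min\{n,\lfloor\alpha(g_{\ell-1}+1)\rfloor\}$. Then $g_\ell\ge\min\{n,\alpha g_{\ell-1}\}$, so $L-1\le\lceil(2I+2)/\log_2\alpha\rceil$. Define $c'$ to be $c_{g_1}$ on block 1 and $c_{g_{\ell-1}+1}$ on block $\ell\ge2$. Then $c_{\lceil r/\alpha\rceil}\le c'_r\le c_r+c_{g_1}$ for all $r$. Hence $\mathrm{opt}(c')\le3\,\mathrm{opt}(c)$, and Theorem 4 applies again. $\diamond$

The lower bound needs a new ingredient. A concave sequence cannot isolate one scale, so a contest is also charged by the cost terms of nearby scales. We replace the lines with curves whose *shifted* copies also have small intersections.

**Lemma 9** *Let $q$ be a prime, $\Lambda=2q^2$, and $\min\{m,n\}\ge3q^24^\Lambda$. Then there is an $m\times n$ table on which the price of Concave is at least $(q-1)/16$. On the same table, no strategy run at speed $\alpha$ has a ratio below $(q-1)/(16\alpha)$ for Concave.*

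*Proof.* Consider the points $(x,y)$ with $x\in\{1,\ldots,q-1\}$ and $y\in\{0,\ldots,q-1\}$. The points with the same $x$ form a *column*. The *level* of a point is $2q(x-1)+y+1$. Levels are distinct and lie between 1 and $\Lambda$, and we identify points with their levels. Levels in different columns differ by at least $q+1$.

The *curves* are the $q^2$ functions $S(x)=(ax^2+bx)\bmod q$ with $a,b\in\mathbb Z_q$. Each curve has one point in every column, and each point lies on $q$ curves. For $S\ne T$ and any integer $\delta$, the equation $S(x)-T(x)=\delta$ has at most two solutions, since they are roots of a nonzero polynomial of degree at most 2 over $\mathbb Z_q$. Therefore

$$\sum_x2^{-|S(x)-T(x)|}\le2\sum_{\delta\in\mathbb Z}2^{-|\delta|}=6. \tag{8}$$

Let $D=\lfloor n/(q^24^\Lambda)\rfloor$. Each curve gets a *class* of $D4^\Lambda$ hypotheses, and the other hypotheses belong to no class. For every point $\ell$ we create $4^{\Lambda-\ell}$ main observations as follows. Split each of the $q$ classes whose curves pass through $\ell$ into numbered parts of size $D4^\ell$. The support of the $i$th observation is the union of the $i$th parts. It has size $M_\ell=qD4^\ell$, and each of its members produces the observation with probability $2^{-\ell}$.

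For any hypothesis these probabilities sum to less than 1. The rest goes to $\lceil n/D\rceil$ spare observations with supports of size at most $D$. Altogether we use at most $4^\Lambda+2q^24^\Lambda\le m$ observations.

For each curve $S$ define the concave cost sequence

$$c^S_r=\sum_{\ell\in S}2^\ell\min\{r/M_\ell,1\}.$$

We claim that $\mathrm{opt}(c^S)\le8$. Always rank the support first, and within the support put the members of class $S$ first. Spare observations contribute at most $c^S_D\le1$ to the cost of any target.

Now let the target belong to class $T$. In its main observation of level $\ell'\in T$, its rank is at most $M_{\ell'}$. So the term $\ell$ of $c^S$ contributes at most

$$2^{-\ell'}2^\ell\min\{4^{\ell'-\ell},1\}=2^{-|\ell-\ell'|}.$$

Pairs $\ell\in S$, $\ell'\in T$ in different columns contribute at most $(q-1)^22^{-q-1}\le1$ in total. Pairs in the same column contribute at most 6 if $T\ne S$, by (8). If $T=S$, the rank is at most $M_{\ell'}/q$, so each of these $q-1$ pairs contributes at most $1/q$. This proves the claim.

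Next take any strategy, and evaluate each class member with the cost sequence of its own curve. In a main observation of level $\ell$, a member of the support at rank $r$ contributes at least $\min\{r/M_\ell,1\}$. The $M_\ell$ members have distinct ranks, so together they contribute at least $M_\ell/2$. Every class member is in the support of $q-1$ main observations. Hence some member $j$ of some class $S$ has $\mathrm{cost}_j(\sigma,c^S)\ge(q-1)/2$, which gives the first statement. The second follows from $c^S_{\lceil r/\alpha\rceil}\ge c^S_r/\alpha$. $\diamond$

**Theorem 10** *We have $\rho_{\rm Concave}(m,n)=\Theta(\sqrt{\log\min\{m,n\}})$. For every fixed $\alpha>1$, the best ratio for All at speed $\alpha$, in the worst case over $m\times n$ tables, has the same order.*

*Proof.* The upper bounds follow from Theorem 8. For large $\min\{m,n\}$, Bertrand's postulate provides a prime $q=\Omega(\sqrt{\log\min\{m,n\}})$ that is admissible in Lemma 9. For bounded $\min\{m,n\}$, constant cost sequences show that the ratio is at least 1. $\diamond$

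For $n=3q^24^\Lambda$, the tables of Lemma 9 have $I=O(q^2)$. So the dependence on $I$ in Theorem 8 also has the right order.

## 6 Selecting an Unknown Number of Hypotheses

For the family Select we can determine the constant exactly. In statistical language, we ask for nested confidence sets of all sizes $g$, each with a maximal error probability close to the best possible for that size. Let $\varphi(g)$ be the optimal worst-case failure probability when $g$ hypotheses are selected. It is nonincreasing, and $\varphi(n)=0$.

**Theorem 11** *On every table the price of Select is at most $e$, and $\sup_{m,n}\rho_{\rm Select}(m,n)=e$.*

*Proof of the upper bound.* For $\tau>0$, let $g(\tau)$ be the smallest $g\ge1$ with $\varphi(g)\le\tau$. Draw the random grid, and let $G=\{g(\tau_i):i\in\mathbb Z\}$.

After the observation, sample for each $g\in G$ a set $S_g$ of $g$ hypotheses, using an optimal strategy for this $g$. Let $S'_g$ be the intersection of all $S_{g'}$ with $g'\in G$ and $g'\ge g$. These sets are nested, and $|S'_g|\le g$. Choose a ranking that has all of them as prefixes.

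Fix a target, any size $g$, and an index $i_0$ with $\tau_{i_0}\ge\varphi(g)$. Then $g(\tau_{i_0})\le g$. If the rank of the target exceeds $g$, the target is therefore missing from $S_{g(\tau_i)}$ for some $i\ge i_0$. For the given grid, this has probability at most $\sum_{i\ge i_0}\tau_i$.

If $\varphi(g)=0$, we let $i_0\to\infty$. Otherwise we take the largest admissible $i_0$. Then the sum extends over the grid points below $e\varphi(g)$, and by (4) its expectation is $e\varphi(g)$.

*Proof of the lower bound.* The idea is that every observation forces the Searcher to sacrifice hypotheses from classes of its choice, where higher classes suffer more. A Searcher who knows $g$ can distribute the sacrifices for that $g$ alone. A ranking must keep all sacrifices made for larger sizes.

Choose a real $\theta>1$, integers $J,W\ge1$ and $A\ge2$, and a small $\eta>0$. Put $N=J+W$, $H=A^{J+1}$, and $d_k=A^{J+1-k}$ for $k=1,\ldots,J$. Define sizes $g_0>g_1>\ldots>g_J$ by $g_J=NH$ and $g_{k-1}=g_k+d_k$.

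The hypotheses are $N$ classes of $H$ members each, and $g_0$ fillers. The support of the main observation $k\in\{1,\ldots,J\}$ consists of all classes $s\ge k$ and enough fillers to make its size exactly $g_{k-1}$. A member of class $s\ge k$ produces observation $k$ with probability $\eta^2\theta^sH/d_k$, and a filler in the support does so with probability $\eta$. The remaining probability of each hypothesis goes to a private observation. For small $\eta$ this is a valid table. Let

$$\kappa=\frac{\theta-1}{e\,(1-\theta^{-W})\ln\theta},\qquad\kappa'=\frac{A}{A-1}\,\kappa.$$

We claim that

$$\varphi(g_t)\le\kappa'\eta^2\theta^t\qquad(t=1,\ldots,J). \tag{9}$$

Fix $t$. We need numbers $y_{ks}\ge0$, for $k\le t$ and $k\le s\le N$, with

$$\sum_sy_{ks}=1\ \text{ for each }k,\qquad\sum_ky_{ks}\le\kappa\theta^{t-s}\ \text{ for each }s.$$

This is a transportation problem. A set of observations with smallest element $k$ has at most $i=t-k+1$ members. The total capacity of the classes available to it is

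$$\kappa\sum_{s=k}^N\theta^{t-s}=\kappa\,\theta^i\,\frac{1-\theta^{-(N-k+1)}}{\theta-1}\ge\frac{\theta^i}{e\ln\theta}\ge i,$$

where the last step uses $e^u\ge eu$. Thus Hall's condition holds, and the $y_{ks}$ exist.

After a private observation, or a main observation $k>t$, the whole support can be selected. After a main observation $k\le t$ we must omit

$$g_{k-1}-g_t=d_k+\ldots+d_t\le\frac{A}{A-1}\,d_k\le H$$

members of the support. We pick class $s$ with probability $y_{ks}$ and omit a uniformly random subset of it of the required size. A member of class $s$ then fails with probability at most $\eta^2\theta^s\frac{A}{A-1}\sum_ky_{ks}\le\kappa'\eta^2\theta^t$, and fillers never fail. This proves (9).

Now let $\sigma$ be $\beta$-competitive for Select, where we may assume $\beta\le e$. For $s\ge k$, let $d_kY_{ks}$ be the expected number of members of class $s$ ranked after position $g_k$, given observation $k$.

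At least $d_k$ members of the support of $k$ are ranked after position $g_k$. By (9), a filler in the support is among them with conditional probability $O(\eta)$, all other parameters being fixed. Hence

$$\sum_{s\ge k}Y_{ks}\ge1-O(\eta)\qquad(k=1,\ldots,J). \tag{10}$$

Fix a class $s$, and let $t=\min\{s,J\}$. For $k\le t$ we have $g_t\le g_k$, so a hypothesis ranked after position $g_k$ is also missed at size $g_t$. The average failure probability of class $s$ at size $g_t$ is therefore at least $\eta^2\theta^s\sum_{k\le t}Y_{ks}$. By (9) it is at most $\beta\kappa'\eta^2\theta^s$. Thus $\sum_{k\le t}Y_{ks}\le\beta\kappa'$.

Summing over the $N$ classes and using (10), we obtain

$$J(1-O(\eta))\le(J+W)\beta\kappa'.$$

Let first $\eta\to0$, then $A,J\to\infty$, then $W\to\infty$, and finally $\theta\to1$. The resulting lower bound on $\beta$ tends to $e$. $\diamond$

## 7 Computing the Best Oblivious Strategy

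Theorems 4 and 5 rest on the minimax theorem, and the price of a particular table can be much smaller than their bounds. The next result supplies the best strategy for each table.

**Theorem 12** *For a rational table and each of the families All, Convex, Concave and Select, the price and a strategy attaining it can be computed in polynomial time. The strategy uses at most $n^2$ rankings per observation.*

*Proof.* For Select, compute the $n-1$ optimal values as in [9]. Then (1) is a linear program in $\beta$ and the rank variables.

Each of the other families is a cone with $n$ generators. One generator is the constant sequence 1. The others, for $g=1,\ldots,n-1$, are the selection sequences for All, the sequences $(r-g)_+$ for Convex, and the sequences $\min\{r-1,g\}$ for Concave. Call the generators $c^1,\ldots,c^n$.

We claim that $\sigma$ is $\beta$-competitive if and only if for every $j$ there is a vector $\mu^j\ge0$ whose entries sum to $\beta$, such that

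$$\forall i:\quad\mathrm{cost}_j(\sigma,c^i)\le B(\mu^j,c^i). \tag{11}$$

Both sides of (11) are linear in the cost sequence. So (11) extends to the whole cone, and Lemma 2 gives (1).

Conversely, assume (1) and fix $j$. For probability vectors $w$ and $\nu$ let

$$F(w,\nu)=\sum_iw_i\big(\beta B(\nu,c^i)-\mathrm{cost}_j(\sigma,c^i)\big).$$

This function is linear in $w$ and concave in $\nu$. By (1) and Lemma 2, we have $\max_\nu F(w,\nu)\ge0$ for every $w$. The minimax theorem provides one $\nu$ with $F(w,\nu)\ge0$ for all $w$. Then $\mu^j=\beta\nu$ satisfies (11).

It remains to express (11) linearly. The value $B(\mu,c)$ is a sum of optimal values of $m$ assignment problems. By duality it is the maximum of $\sum_k(\sum_ru^k_r+\sum_{j'}v^k_{j'})$ subject to

$$u^k_r+v^k_{j'}\le c_r\,\mu_{j'}\,p_{kj'}\qquad\text{for all }k,r,j'.$$

We introduce a copy of these variables and constraints for each pair $i,j$, and replace the right side of (11) with the corresponding sum. Minimizing $\beta$ is now a linear program of polynomial size.

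Finally, decompose the $m$ optimal doubly stochastic matrices into permutation matrices [7], which takes polynomial time. $\diamond$

Condition (11) has a simple meaning for the family All. A strategy is $\beta$-competitive exactly if, for every target, all tail probabilities of its rank are at most $\beta$ times those of the Bayesian rank under some prior. This prior may depend on the target, but not on the costs.

## 8 Open Questions

**A. Specific questions:**

Theorem 7 determines the leading constant when $m\ge\sqrt n$. For $m$ much smaller than $\sqrt n$, the price lies between $(1-o(1))m$ and $em$. What is the right constant?

We have matching orders for every fixed speed $\alpha$. How does the best ratio behave when $\alpha$ tends to 1 or grows with $n$?

For known costs, $n$ rankings per observation suffice [9]. That reduction preserves the expected costs for one sequence only, and Theorem 12 allows $n^2$ rankings. Can $O(n)$ rankings always achieve the price up to a constant factor?

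**B. More general questions:**

Our hard tables are highly structured. It would be useful to know conditions, for instance on likelihood ratios, under which a single strategy is optimal for all costs.

One could also restrict the uncertainty to a one-parameter family such as $c_r=r^\gamma$, or allow the Searcher to prepare a few strategies from which the user picks one. How fast does the price decrease with the number of strategies offered?
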